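# Fair Rate Allocation over a Generalized Symmetric Polymatroid with Box Constraints: A Short Proof of the Quadratic Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wan, Wang, Yuan, Zhang and Mao proved that a weighted $\theta$-fair utility can be maximized over a generalized symmetric polymatroid with box constraints in $\mathcal{O}(n^2)$ time, where arithmetic operations and function evaluations have unit cost. We give a short, self-contained proof of this result by means of a simpler algorithm. The algorithm raises the rates from their lower bounds in at most $3n$ rounds, and finds the exact step length of each round in one linear-time peeling pass. It uses no recursion, knapsack subproblem or submodular function minimization. The proof rests on two applications of concavity and one summation by parts.**

## I. Introduction

Let a set $E$ of $n$ users share a multi-access Gaussian channel, and let $p_j>0$ be the signal to noise ratio of user $j$. A vector of rates is achievable exactly when every group $S$ of users has total rate at most $\log(1+\sum_{j\in S}p_j)$ [10]. More generally, a *generalized symmetric* rank function has the form

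$$r(S)=\phi\Big(\sum_{j\in S}p_j\Big),\qquad S\subseteq E,$$

where $\phi$ is concave and strictly increasing on $\mathbb{R}_+$ and $\phi(0)=0$. This covers the strictly concave increasing functions considered in [11]. The *polymatroid* of $r$ is

$$\Omega=\Big\{x\in\mathbb{R}_+^E:\ \sum_{j\in S}x_j\le r(S),\ \forall S\subseteq E\Big\}.$$

We are also given a vector $a\in\Omega$ of minimum rates and a positive vector $b\ge a$ of maximum rates. For a parameter $\theta>0$ and a weight $w_j>0$, the $\theta$-fair utility [8] of user $j$ is

$$f_j(z)=\begin{cases}\dfrac{w_j}{1-\theta}\,z^{1-\theta}, & \theta\ne1;\\[2mm] w_j\ln z, & \theta=1,\end{cases}$$

with $f_j(0)=-\infty$ when $\theta\ge1$. The problem **Fair Rate Allocation (FRA)** is

$$\max\Big\{\sum_{j\in E}f_j(x_j):\ x\in\Omega,\ a\le x\le b\Big\}.$$

Wan, Wang, Yuan, Zhang and Mao [11, Theorem 5.3] solved **FRA** in quadratic time, and theirs is the only proof of this bound that we know. They first refine the decomposing method of Groenevelt [6], using contractions and truncations of polymatroids, a symmetric exchange property, and two optimality conditions. They then implement the method by divide-and-conquer. The implementation needs a theorem for tightening $a$ and $b$, a linear-time knapsack solver, a submodular minimization procedure from [12], and seven sorted lists.

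An older approach to fair allocation is *progressive filling* [1]: raise the rates together, and freeze the users of each constraint that becomes tight. On polymatroids it appears in Fujishige's monotone algorithm [5] and in the algorithm Inc-Fix of Gupta, Goemans and Jaillet [7]. Quadratic implementations were given in [7] for ranks that depend only on $|S|$, and by Shum and Sung [9] for the Gaussian channel with equal weights and no box constraints. The difficulty for **FRA** is to find the next tight constraint. For a fixed vector $x$, a most violated constraint can be read off the ordering of the ratios $x_j/p_j$ [12]. But this ordering changes during a step, because rising users overtake users held at their bounds.

In this paper we show that one pass over the users still finds the next tight constraint. Starting from $S=E$ and a trial step, we shorten the step if the constraint of $S$ is violated, delete from $S$ a user of least current ratio, and repeat. No deletion ever has to be reconsidered. With this pass, progressive filling solves every instance of **FRA** in quadratic time (Theorem 4.2). We thus obtain the full guarantee of [11, Theorem 5.3] with a different algorithm. The decomposing method of [11], which also applies to other ranks and utilities, is neither used nor reproved.

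Several ingredients are borrowed. The step is shortened by Dinkelbach's update [3], and the deletions resemble greedy peeling for dense subgraphs [2]. The water level and the merging of presorted lists appear in [11]. The final summation by parts is the usual argument for Edmonds' greedy algorithm [4]. The part that we believe to be new is the exact one-pass computation of the step (Lemmas 2.2 and 3.1). None of the proofs below relies on a cited result.

We write $s\vee t=\max\{s,t\}$, $s\wedge t=\min\{s,t\}$, and $x(S)=\sum_{j\in S}x_j$. Vectors are compared componentwise. For $x\in\mathbb{R}^E$, $L^{x/p}$ denotes a list of $E$ in non-decreasing order of $x_j/p_j$. All ties are broken arbitrarily. As in [11], an arithmetic operation, a comparison, or an evaluation of $\phi$ or of $w_j^{1/\theta}$ takes unit time.

## II. Two Properties of the Rank Function

A member of $\Omega$ is called a *subbase*. A set $S$ is *tight* for $x$ if $x(S)=r(S)$. In particular, the empty set is always tight. The first property is standard.

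**Lemma 2.1:** If $A$ and $B$ are tight for a subbase $x$, then so is $A\cup B$.

*Proof.* The numbers $p(A)$ and $p(B)$ lie between $p(A\cap B)$ and $p(A\cup B)$, and the two pairs have the same sum. Since $\phi$ is concave, $r(A)+r(B)\ge r(A\cap B)+r(A\cup B)$. Hence

$$x(A\cup B)=r(A)+r(B)-x(A\cap B)\ge r(A\cup B).$$

The reverse inequality holds because $x$ is a subbase. ■

The second property concerns a set $S$ whose own constraint holds. A user of least ratio in $S$ cannot create a violation inside $S$, even after the rates are lowered.

**Lemma 2.2:** Suppose that $u(S)\le r(S)$ and that $j$ minimizes $u_j/p_j$ over $S$. Let $v\le u$ and $C\subseteq S\setminus\{j\}$. If $v(C)\le r(C)$, then $v(C\cup\{j\})\le r(C\cup\{j\})$.

*Proof.* Put $\alpha=p_j/p(S\setminus C)\in(0,1]$. By the choice of $j$,

$$v_j\le u_j\le\alpha\,u(S\setminus C)\le\alpha\,\big(r(S)-v(C)\big).$$

Therefore

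$$v(C\cup\{j\})\le(1-\alpha)\,v(C)+\alpha\,r(S)\le(1-\alpha)\,r(C)+\alpha\,r(S)\le r(C\cup\{j\}).$$

The last step uses the concavity of $\phi$ and the identity $p(C\cup\{j\})=(1-\alpha)\,p(C)+\alpha\,p(S)$. ■

## III. A Peeling Procedure

Consider a subbase $x$, a direction $d\in\mathbb{R}_+^E$, and a trial step $\Delta>0$. The following procedure finds the longest step $\delta\le\Delta$ for which $x+\delta d$ is a subbase.

**Procedure Peel**$(x,d,\Delta)$

1. Set $\delta\leftarrow\Delta$, $S\leftarrow E$ and $T\leftarrow\emptyset$.
2. While $S\neq\emptyset$:
   - (a) If $x(S)+\delta\,d(S)>r(S)$, set $\delta\leftarrow\big(r(S)-x(S)\big)/d(S)$ and $T\leftarrow S$.
   - (b) Delete from $S$ a user $j$ with the least $(x_j+\delta d_j)/p_j$.
3. Return $(\delta,T)$.

**Lemma 3.1:** The output of **Peel** satisfies $0\le\delta\le\Delta$, and $v:=x+\delta d$ is a subbase for which $T$ is tight. If $\delta<\Delta$, then $d(T)>0$.

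*Proof.* Whenever the test in (a) succeeds, we have $\delta\,d(S)>r(S)-x(S)\ge0$. So $d(S)>0$, and the update lowers $\delta$ to the non-negative value at which $S$ is tight. This proves every claim except that $v$ is a subbase.

We show $v(B)\le r(B)$ for all $B\subseteq E$ by induction on $|B|$. The case $B=\emptyset$ is trivial. Otherwise, let $j$ be the first member of $B$ to be deleted. Take the set $S$ and the vector $u=x+\delta d$ as they stand just before this deletion. Then $B\subseteq S$, and $v\le u$ because $\delta$ never increases. Step (a) ensures $u(S)\le r(S)$, and by step (b) the user $j$ minimizes $u_j/p_j$ over $S$. The induction hypothesis applies to $C=B\setminus\{j\}$, so Lemma 2.2 gives $v(B)\le r(B)$. ■

## IV. A Progressive Filling Algorithm

### A. Raising the Water Level

Put $s_j=w_j^{1/\theta}$, so that $f_j'(z)=(s_j/z)^\theta$. The *demand* of user $j$ at a *water level* $\ell\ge0$ is

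$$u_j(\ell)=a_j\vee(b_j\wedge s_j\ell).$$

Each demand is continuous and piecewise linear in $\ell$, and all breakpoints lie in

$$H=\{a_j/s_j: j\in E\}\cup\{b_j/s_j: j\in E\}.$$

The algorithm raises $\ell$ and meets the demand of every user outside a growing set $F$ of *frozen* users.

**Algorithm Fill**

1. Set $x\leftarrow a$, $\ell\leftarrow0$ and $F\leftarrow\emptyset$.
2. While $\ell<\max H$, perform the following *round*:
   - (a) Let $h$ be the least member of $H$ greater than $\ell$.
   - (b) Let $M=\{j\notin F: a_j\le s_j\ell<b_j\}$. Set $d_j=s_j$ for $j\in M$, and $d_j=0$ otherwise.
   - (c) Compute $(\delta,T)\leftarrow\mathbf{Peel}(x,d,h-\ell)$.
   - (d) Set $x\leftarrow x+\delta d$, $\ell\leftarrow\ell+\delta$ and $F\leftarrow F\cup T$.
3. Return $x$.

Let $\ell_k$ and $F_k$ be the values of $\ell$ and $F$ after round $k$, and let $F_0=\emptyset$.

**Lemma 4.1:** **Fill** stops after $m\le3n$ rounds. Its output $x$ is a subbase, and:

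1) each $F_k$ is tight for $x$;
2) $x_j=u_j(\ell_k)$ for $j\in F_k\setminus F_{k-1}$, and $x_j=b_j$ for $j\notin F_m$;
3) $0<\ell_1\le\dots\le\ell_m$.

*Proof.* By Lemma 3.1, $x$ is a subbase throughout and $\ell$ never decreases. By the same lemma, each round either raises $\ell$ to the next member of $H$, or has $d(T)>0$ and so freezes a new user. There are thus at most $2n+n$ rounds.

(1). The rate of a frozen user never changes, so a tight set of frozen users stays tight. Each round joins a tight set $T$ to $F$, and the claim follows from Lemma 2.1 by induction.

(2). Initially $x_j=a_j=u_j(0)$. In any round, no breakpoint lies strictly between $\ell$ and $h$, so the demand of each $j\notin F$ has slope $d_j$ on $[\ell,h]$. Hence $x_j=u_j(\ell)$ holds after every round up to and including the one that freezes $j$. A user who is never frozen ends with the rate $u_j(\max H)=b_j$.

(3). Only $\ell_1>0$ remains to be shown. Suppose that the first round has $\delta=0$. Then $T$ is tight for $a$ and contains some $j\in M$. As $\ell=0$, this user has $a_j=0$. So $a(T\setminus\{j\})=r(T)>r(T\setminus\{j\})$, contrary to $a\in\Omega$. ■

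### B. Optimality and Running Time

**Theorem 4.2:** For every instance of **FRA**, the algorithm **Fill** returns an optimal solution in $\mathcal{O}(n^2)$ time.

*Proof.* *Optimality.* By Lemma 4.1, the output $x$ is feasible and positive. Put $\lambda_k=\ell_k^{-\theta}$ for $1\le k\le m$ and $\lambda_{m+1}=0$, so that $\lambda_1\ge\dots\ge\lambda_{m+1}$. Let $y$ be any feasible solution.

Consider $j\in F_k\setminus F_{k-1}$. The function $f_j(z)-\lambda_kz$ increases up to $z=s_j\ell_k$ and decreases afterwards. Its maximum on $[a_j,b_j]$ is therefore attained at $u_j(\ell_k)=x_j$, which gives

$$f_j(y_j)-f_j(x_j)\le\lambda_k(y_j-x_j).$$

For $j\notin F_m$, we have $f_j(y_j)\le f_j(b_j)=f_j(x_j)$. Adding these inequalities and summing by parts, we obtain

$$\begin{aligned}\sum_{j\in E}\big(f_j(y_j)-f_j(x_j)\big)&\le\sum_{k=1}^m\lambda_k\sum_{j\in F_k\setminus F_{k-1}}(y_j-x_j)\\&=\sum_{k=1}^m(\lambda_k-\lambda_{k+1})\big(y(F_k)-x(F_k)\big)\le0,\end{aligned}$$

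because $y(F_k)\le r(F_k)=x(F_k)$. Thus $x$ is optimal.

*Running time.* We keep two lists, $L^{s/p}$ and $L^{x/p}$, both obtained by sorting at the start. In each round, we extract the sublist of $L^{s/p}$ on $M$ and the sublist of $L^{x/p}$ on $E\setminus M$. A user $j\in M$ has $x_j=u_j(\ell)=s_j\ell$, so

$$\frac{x_j+\delta d_j}{p_j}=\begin{cases}(\ell+\delta)\,s_j/p_j,& j\in M;\\ x_j/p_j,& j\notin M.\end{cases}$$

Both sublists are therefore sorted by this ratio *for every* $\delta\ge0$. So **Peel** finds each user to delete by comparing the first undeleted members of the two sublists. It keeps $x(S)$, $d(S)$ and $p(S)$ as running sums, and records $T$ as a position in the order of deletion. Each of its $n$ iterations then takes constant time.

At the end of the round, merging the two full sublists at the final $\delta$ gives the new list $L^{x/p}$. All other steps of the round are linear scans. Hence each of the at most $3n$ rounds takes $\mathcal{O}(n)$ time. ■

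## V. Conclusion

The quadratic bound of [11] for weighted $\theta$-fair allocation over a generalized symmetric polymatroid with box constraints follows from plain progressive filling. The box constraints only contribute $2n$ breakpoints, so the rank function never has to be truncated or contracted. The exponentially many rank constraints are handled by Lemma 2.2, which lets each round enforce all of them while inspecting only $n$.
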